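# Nearly exponential growth factors that survive Haar-butterfly preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar-butterfly matrices are Kronecker products of independent uniform plane rotations. In experiments of Peca-Medlin and Trogdon, they reduced the partial pivoting growth factor of Wilkinson's matrix more than any other preconditioner tested, including Haar orthogonal matrices. We ask whether they dampen the growth of every input, and show that they do not. We construct an $N\times N$ matrix whose partial pivoting growth factor, after independent Haar-butterfly transformations on both sides, is at least $\exp(cN/\sqrt{\log N})$ with probability as close to one as desired. Its condition number is quasi-polynomial. For one-sided preconditioning the input can be taken orthogonal, and adding random signs does not help. Since partial pivoting growth never exceeds $2^{N-1}$, the exponent is optimal up to a factor of order $\sqrt{\log N}$. The construction places a Wilkinson-type recurrence on an antichain of the Boolean lattice, where the butterfly acts diagonally during elimination.

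## 1. Introduction and background

Parker [8] proposed replacing a linear system $A\mathbf x=\mathbf b$ by

$$\Omega A\Psi^T\mathbf y=\Omega\mathbf b,\qquad \mathbf x=\Psi^T\mathbf y, \tag{1.1}$$

where $\Omega,\Psi$ are independent random butterfly matrices. These are cheap to apply, and they are meant to destroy any structure in $A$ that is bad for Gaussian elimination (GE).

Peca-Medlin and Trogdon [11] tested this idea on two inputs, with and without pivoting. For $A=\mathbf I$ they found the exact distribution of the growth factor for the *Haar-butterfly* ensemble. Their second input was Wilkinson's matrix, which maximizes the growth factor of GE with partial pivoting (GEPP). At $N=256$, Haar-butterfly preconditioning reduced its $\ell_\infty$ growth factor from $2^{255}$ to a median of $26.7$. This was the best result among seven ensembles. Haar orthogonal matrices gave $74.7$.

Wilkinson's matrix is the worst input for GEPP without preconditioning, but it need not be the worst input for (1.1). This suggests the following question.

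> *How large can the typical GEPP growth factor be after Haar-butterfly preconditioning, if $A$ is chosen with knowledge of the ensemble but not of the sample?*

For Haar orthogonal preconditioners, typical growth is polynomial on every input, even without pivoting [16]. We show that for Haar-butterfly matrices the answer is $\exp(N^{1-o(1)})$.

### 1.1. Overview of results

The rest of this section gives background. Our main result is Theorem 2.1, which gives growth $\exp(cN/\sqrt{\log N})$ for both one-sided and two-sided preconditioning. Corollary 2.2 shows that two-sided growth remains superpolynomial on inputs with condition number at most $N$. The inputs are defined explicitly in Section 2.2. Section 2.3 records that, without pivoting, a single permutation matrix defeats every pair of Haar-butterfly matrices. Appendix A contains two lemmas on GEPP, and Appendix B contains the main proofs.

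### 1.2. Notation and preliminaries

Throughout, $N=2^n$ and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the spectral norm, $\kappa(A)=\|A\|\|A^{-1}\|$, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. All arithmetic is exact.

We identify a set $a\subseteq[n]$ with the index $1+\sum_{j\in a}2^{j-1}$, and write $\mathbf e_a$ for the corresponding standard basis vector. The resulting *binary order* on sets extends inclusion. In a product $A_n\otimes\cdots\otimes A_1$ of $2\times2$ matrices, $A_j$ acts on digit $j$.

A family of sets is a *down-set* if it is closed under taking subsets. It is an *antichain* if no member contains another.

### 1.3. Growth factors

Let $PM=LU$ be the GEPP factorization of a nonsingular matrix $M$, with intermediate forms $M^{(k)}$. Since $\|L\|_{\max}=1$, the three growth factors of [11] are

$$\rho(M)=\frac{\max_k\|M^{(k)}\|_{\max}}{\|M\|_{\max}},\qquad \rho_o(M)=\frac{\||L||U|\|_\infty}{\|M\|_\infty},\qquad \rho_\infty(M)=\frac{\|L\|_\infty\|U\|_\infty}{\|M\|_\infty}.$$

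Wilkinson [17] showed that $\rho\le2^{N-1}$ and that equality is possible. In his example the multipliers are all negative, so they accumulate in $L^{-1}$. We use the same mechanism.

#### 1.3.1. Previous results on growth factors under randomization

Demmel, Grigori and Rusciano [2] bounded the expected logarithmic growth after two-sided Haar orthogonal preconditioning by $\mathcal O(\log N)$, for every input and without pivoting. Urschel [16] showed that one Haar orthogonal factor gives growth $\mathcal O(N^{3/2}\sqrt{\log N}/\delta)$ with probability $1-\delta$.

For GEPP on Gaussian matrices, Huang and Tikhomirov [4] proved a polynomial bound, and Urschel [16] obtained $N^{1/2+o(1)}$. Spielman and Yu [14] gave lower bounds on the probability of the rare event that growth is much larger.

Orthogonal matrices with exponential GEPP growth were studied by Barlow and Zha [1] and Peca-Medlin [9]. We borrow their device of passing to the orthogonal $QR$ factor.

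The negative results closest to ours concern other algorithms. Pan, Qian and Yan [7] showed that random circulant multipliers can fail to stabilize GE without pivoting on the Fourier matrix. Shah and Urschel [12] showed that a randomized partial pivoting rule remains unstable in the worst case. In our setting GEPP sees all the transformed rows and always takes the largest candidate, so the input must make this choice go wrong for most samples at once.

The exact results on pivoted elimination in [3, 10, 11] concern the butterfly matrices themselves. We know of no earlier superpolynomial lower bound for the typical GEPP growth of a fixed input after butterfly preconditioning.

### 1.4. Haar-butterfly matrices

For $\boldsymbol\theta\in\mathbb R^n$, let

$$B(\boldsymbol\theta)=B(\theta_n)\otimes\cdots\otimes B(\theta_1),\qquad B(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.$$

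These matrices form an abelian group. Independent uniform angles give its Haar measure [15], denoted $\mathrm B_s(N,\Sigma_S)$.

If every angle is a multiple of $\pi/2$, then $B(\boldsymbol\theta)$ is a signed permutation matrix. Hence a Haar-butterfly matrix can be written as

$$\Pi B(\boldsymbol\theta),\qquad \Pi\text{ a signed permutation matrix},\quad \boldsymbol\theta\sim\operatorname{Uniform}\big([-\tfrac\pi4,\tfrac\pi4)^n\big). \tag{1.2}$$

Write $t_j=\tan\theta_j$. If no cosine vanishes, the mixed-product property gives the factorization $B(\boldsymbol\theta)=L_{\boldsymbol\theta}U_{\boldsymbol\theta}$ of [11], where

$$L_{\boldsymbol\theta}=\bigotimes_{j=n}^{1}\begin{bmatrix}1&0\\-t_j&1\end{bmatrix},\qquad U_{\boldsymbol\theta}=\bigotimes_{j=n}^{1}\begin{bmatrix}\cos\theta_j&\sin\theta_j\\0&\sec\theta_j\end{bmatrix}.$$

Let $\boldsymbol\ell_b=L_{\boldsymbol\theta}\mathbf e_b$. We will use three immediate consequences.

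- **(F1)** The entry $\boldsymbol\ell_b(a)$ equals $\prod_{j\in a\setminus b}(-t_j)$ if $a\supseteq b$, and is zero otherwise.
- **(F2)** We have $(U_{\boldsymbol\theta})_{ab}=0$ unless $a\subseteq b$, and $(U_{\boldsymbol\theta})_{bb}=\prod_{j=1}^n\cos\theta_j\prod_{j\in b}(1+t_j^2)$.
- **(F3)** If all $|t_j|\le1$, then $\|L_{\boldsymbol\theta}^{\pm1}\|\le N$ and $\|U_{\boldsymbol\theta}^{\pm1}\|\le N$.

## 2. The worst-case impact of Haar-butterfly matrices on growth factors

### 2.1. Growth factors with partial pivoting

**Theorem 2.1.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For each $n\ge n_0$ there are deterministic $N\times N$ matrices $Q$ and $A$, with $Q$ orthogonal and $\kappa(A)\le N^{11n}$, such that for independent $\Omega,\Psi\sim\mathrm B_s(N,\Sigma_S)$, using GEPP,*

$$\mathbb P\Big(\rho(\Omega\,\Xi\,Q)\ge e^{cN/\sqrt n}\ \text{ for every sign matrix }\Xi\Big)\ge1-\delta, \tag{2.1}$$

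$$\mathbb P\Big(\rho(\Omega A\Psi^T)\ge e^{cN/\sqrt n}\Big)\ge1-\delta. \tag{2.2}$$

*The same bounds hold for $\rho_o$ and $\rho_\infty$, and for any tie-breaking rule. One can take $c=(\delta/2)^C$ for an absolute constant $C$.*

*Proof sketch.* Suppose we eliminate the rows and columns of $B(\boldsymbol\theta)$ indexed by all sets with fewer than $d$ elements. By (F1) and (F2), the block of the Schur complement indexed by the $d$-element sets is then *diagonal*, whatever the angles. A triangular matrix placed on these sets is therefore only rescaled by the preconditioner. For $d\approx n/2$ there are on the order of $N/\sqrt n$ such sets.

We put the smaller sets in the first columns, so that GEPP eliminates them first. On the $d$-element sets we place a triangular matrix whose inverse is exponentially large (Lemma B.1). Its entries are chosen so that, for most angles, the multipliers stay strictly below one (Lemma B.3). This gives (2.1).

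The right factor $\Psi$ needs two further steps. We make $A$ commute with the outermost rotation of $\Psi$, which is then absorbed into $\Omega$. The other rotations preserve the span of the first $N/2$ columns, and a diagonal scaling stops them from changing the pivots. The details are in Appendix B. $\square$

The matrix $A$ is a column scaling of a matrix with condition number at most $N^{11}$. Note that $\log\kappa(A)=\mathcal O(n^2)$, which is negligible next to the logarithmic growth. One can also trade some growth for a condition number as small as $N$.

**Corollary 2.2.** *For every $\delta\in(0,1)$ and all sufficiently large $n$, there is an $N\times N$ matrix $A$ with $\kappa(A)\le N$ such that, using GEPP,*

$$\mathbb P\Big(\rho(\Omega A\Psi^T)\ge\exp\big(2^{\sqrt n/4}\big)\Big)\ge1-\delta .$$

In particular, no bound that is polynomial, or even quasi-polynomial, in $N$ and $\kappa(A)$ holds for the median growth factor of (1.1).

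**Remark 2.3.** The Walsh and cosine transforms in [11] are randomized by a sign matrix. By (2.1), adding these $N$ random signs to the $n$ angles of a one-sided Haar-butterfly preconditioner does not remove the large growth, even if the signs are chosen after the angles are seen.

### 2.2. The antichain model

Fix $\delta\in(0,1)$ and set $\mu_j=\delta/(16j^2)$. For even $p\ge4$, put

$$w=\binom p{p/2},\qquad \eta=\frac{\delta^2}{128p^2}\Big(\frac\pi6\Big)^p .$$

Fix the least such $p$ for which

$$(w-2)\ln(1+\eta)\ \ge\ \ln(1/\eta)+3p+\ln(32/\delta)+73. \tag{2.3}$$

Since $w\ge2^p/(p+1)$, the left side is at least $\delta^2(\pi/3)^p/(512p^2(p+1))$. The right side is $\mathcal O(p+\ln(2/\delta))$. Because $\pi>3$, such a $p$ exists, and $p=\mathcal O(\ln(2/\delta))$.

From now on $n$ is sufficiently large in terms of $\delta$. Set

$$m=n-1,\quad K=2^m,\quad d=\lfloor m/2\rfloor+1,\quad q=m-p-2,\quad \gamma=N^{-4},\quad\varepsilon=N^{-11}.$$

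**Index families.** We use the following pairwise disjoint families.

- $\mathcal H=\{a\subseteq[m]:|a|<d\}$.
- $\mathcal C$ consists of the sets $h\cup g\cup\{m-1\}$, where $h\subseteq[p]$ has $p/2$ elements and $g\subseteq\{p+1,\dots,p+q\}$ has $\lfloor q/2\rfloor+1$ elements.
- $\mathcal C^*=\{b^*:b\in\mathcal C\}$, where $b^*=(b\setminus\{m-1\})\cup\{m\}$.
- $\mathcal F$ consists of the first $K-|\mathcal H|-|\mathcal C|$ members, in binary order, of $\{a\cup\{n\}:a\in\mathcal H\}$.

The family $\mathcal F$ exists because $|\mathcal H|\ge K/2$. Both $\mathcal H$ and $\mathcal H\cup\mathcal F$ are down-sets. All members of $\mathcal C\cup\mathcal C^*$ are $d$-element subsets of $[m]$, so they form an antichain.

Let $\mathcal Z$ be the family of subsets of $[m]$ outside $\mathcal H\cup\mathcal C^*$. Then $\mathcal C\subseteq\mathcal Z$ and $|\mathcal Z|=|\mathcal F|$. Let $f:\mathcal F\to\mathcal Z$ be the order-preserving bijection.

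**The recurrence.** List the possible sets $g$ in binary order as $g_1<\dots<g_r$. By Stirling's formula,

$$r=\binom q{\lfloor q/2\rfloor+1}\ge\frac{2^{q-1}}{\sqrt q}\ge2^{-p-4}\frac N{\sqrt n}. \tag{2.4}$$

In binary order, $\mathcal C$ splits into $r$ consecutive *runs* of length $w$, one for each $g_i$. For $i<r$, let $k_i$ be the largest element of the symmetric difference of $g_i$ and $g_{i+1}$, and put $\omega_i=\mu_{k_i}2^{-k_i-1}$.

Let $W$ be the unit lower triangular matrix indexed by $\mathcal C$ whose entries for $b<b'$ are

$$W_{b'b}=\begin{cases}-\eta&\text{if $b$ and $b'$ lie in the same run},\\-\omega_i&\text{if $b$ ends run $i$ and $b'$ begins run $i+1$},\\0&\text{otherwise.}\end{cases}$$

**The inputs.** Let $X\in\mathbb R^{N\times K}$ have columns labeled by $\mathcal H$, then $\mathcal F$, then $\mathcal C$, each in binary order. The columns are

$$\mathbf x_a=\mathbf e_a\ \ (a\in\mathcal H),\qquad \mathbf x_a=\mathbf e_a+\gamma\mathbf e_{f(a)}\ \ (a\in\mathcal F),\qquad \mathbf x_b=\sum_{b'\in\mathcal C}W_{b'b}\mathbf e_{b'}+\gamma\mathbf e_{b^*}\ \ (b\in\mathcal C).$$

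The columns in $\mathcal F$ bring the total to $N/2$, and the $\gamma$-terms control the condition number.

Let $X_0$ and $X_1$ be the upper and lower $K\times K$ halves of $X$, and let $D=\operatorname{diag}(1,\varepsilon)^{\otimes m}$. Define

$$A=\begin{bmatrix}X_0&-X_1\\X_1&X_0\end{bmatrix}\begin{bmatrix}D&\\&D\end{bmatrix}. \tag{2.5}$$

This matrix is nonsingular by Lemma B.5. Let $Q$ be its orthogonal $QR$ factor.

### 2.3. Elimination without pivoting

Without pivoting there is an elementary obstruction.

**Proposition 2.4.** *Let $n\ge2$, and let $P$ be the permutation matrix that exchanges digits $1$ and $2$. Then the leading $2\times2$ minor of $B(\boldsymbol\theta)PB(\boldsymbol\varphi)^T$ vanishes for all $\boldsymbol\theta,\boldsymbol\varphi$.*

*Proof.* The first two rows of $B(\boldsymbol\theta)$ have the form $(\mathbf u'\otimes\mathbf u\otimes\mathbf w_i)^T$, $i=1,2$, with $\mathbf u,\mathbf w_i\in\mathbb R^2$. Likewise, the first two columns of $B(\boldsymbol\varphi)^T$ have the form $\mathbf v'\otimes\mathbf v\otimes\mathbf z_k$. The matrix $P$ maps these to $\mathbf v'\otimes\mathbf z_k\otimes\mathbf v$. So the $(i,k)$ entry of the leading block is $(\mathbf u'^T\mathbf v')(\mathbf w_i^T\mathbf v)(\mathbf u^T\mathbf z_k)$, and the block has rank at most one. $\square$

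Thus the almost sure nondegeneracy statement quoted in [11, Theorem 1.1] does not extend to the Haar-butterfly ensemble. This does not affect Parker's theorem for butterflies with independent diagonal parameters [5, 8].

### 2.4. Conclusions

Haar-butterfly preconditioning lowers the worst-case logarithmic growth of GEPP by at most a factor of order $\sqrt{\log N}$. The strong dampening observed for Wilkinson's matrix is therefore not shared by all inputs.

These results concern exact arithmetic and large $N$. The construction relies on exact cancellations and its constants are far from optimized, so we make no claim about computed growth factors in fixed precision. Nor do the results address the butterflies with independent diagonal parameters used in solvers such as [6].

Two questions remain. First, an antichain has at most $\binom n{\lfloor n/2\rfloor}=\mathcal O(N/\sqrt n)$ members by Sperner's theorem [13], so our recurrence is as long as an antichain allows, up to a constant. We do not know whether a different construction gives growth $e^{cN}$. Second, we do not know whether the input in (2.2) can be taken orthogonal.

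## Appendix A. Linear algebra background

Let $0<\mu\le1$. We call $\Lambda\in\mathbb R^{N\times K}$ *$\mu$-pivoted* if both of the following hold:

- some rows $i_1,\dots,i_K$, taken in this order, form a unit lower triangular matrix $\widehat\Lambda$;
- every entry of $\Lambda$ other than the entries $\Lambda_{i_k,k}$ has modulus at most $1-\mu$.

**Lemma A.1.** *Suppose the first $K$ columns of a nonsingular $M\in\mathbb R^{N\times N}$ equal $\Pi\Lambda S$, where $\Pi$ is a signed permutation matrix, $\Lambda$ is $\mu$-pivoted, and $S$ is nonsingular and upper triangular. Then, using GEPP,*

$$\min\big(\rho(M),\rho_o(M),\rho_\infty(M)\big)\ge\frac{\|\widehat\Lambda^{-1}\|}{N\kappa(M)}.$$

*Proof.* After changing the signs of some columns and absorbing these signs into $S$, the matrix $\Pi\Lambda$ is again $\mu$-pivoted. Its triangular block is $\widehat\Lambda$ conjugated by a sign matrix. So we may assume $\Pi=\mathbf I$.

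Suppose the first $k-1$ pivots lie in rows $i_1,\dots,i_{k-1}$. The candidates at step $k$ are the remaining entries of the unique vector in $M\mathbf e_k+\operatorname{span}(M\mathbf e_1,\dots,M\mathbf e_{k-1})$ that vanishes in those rows. This vector is $S_{kk}\Lambda\mathbf e_k$, whose unique entry of largest modulus lies in row $i_k$. By induction, the leading $K\times K$ block of $L$ is $\widehat\Lambda$. Hence $\|L^{-1}\|\ge\|\widehat\Lambda^{-1}\|$.

Since $L^{-1}=U(PM)^{-1}$, we have $\|U\|\ge\|L^{-1}\|/\|M^{-1}\|$. Finally, $\rho\ge\|U\|_{\max}/\|M\|_{\max}$ and $\rho_\infty\ge\rho_o\ge\|U\|_\infty/\|M\|_\infty$. Both ratios are at least $\|U\|/(N\|M\|)$. $\square$

The next lemma shows that pivoted form survives a polynomially small perturbation *on the right*, however large $\widehat\Lambda^{-1}$ is.

**Lemma A.2.** *Let $\Lambda$ be $\mu$-pivoted, and let $E\in\mathbb R^{K\times K}$ satisfy $\|E\|\le\mu/(4K)$. Then $\Lambda(\mathbf I+E)=\Lambda'S'$, where $\Lambda'$ is $(\mu/2)$-pivoted, $S'$ is nonsingular and upper triangular, and $\|\widehat{\Lambda'}^{-1}\|\ge\|\widehat\Lambda^{-1}\|/K$.*

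*Proof.* Put $x=\|E\|\le1/4$. All leading blocks of $\mathbf I+E$ are nonsingular, so there is an $LU$ factorization $\mathbf I+E=L'S'$. Each Schur complement

$$\mathbf I+E_{22}-E_{21}(\mathbf I+E_{11})^{-1}E_{12}$$

is within $x+x^2/(1-x)=x/(1-x)$ of the identity. So the subdiagonal entries of $L'$ have modulus at most $x/(1-2x)\le2x$.

Set $\Lambda'=\Lambda L'$. Its rows $i_1,\dots,i_K$ form the unit lower triangular matrix $\widehat\Lambda L'$, and $\|\Lambda'-\Lambda\|_{\max}\le2xK\le\mu/2$. The last claim follows from $\widehat\Lambda^{-1}=L'\widehat{\Lambda'}^{-1}$ and $\|L'\|\le K$. $\square$

## Appendix B. Proofs for Section 2.1

We first show that the gain within the runs outweighs the loss between them.

**Lemma B.1.** $\|W^{-1}\|\ge e^r$.

*Proof.* Expand $W^{-1}=\sum_{k\ge0}(\mathbf I-W)^k$ as a sum over increasing paths in $\mathcal C$. The paths from the beginning of a run to its end have total weight $\eta(1+\eta)^{w-2}$. A path from the first member of $\mathcal C$ to the last must use every link between runs. So the lower left entry of $W^{-1}$ is

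$$\big(\eta(1+\eta)^{w-2}\big)^r\prod_{i<r}\omega_i. \tag{B.1}$$

We have $\ln(1/\omega_i)\le3k_i+\ln(32/\delta)$, so it remains to bound $\sum_ik_i$.

Fix $1\le l\le q$. The inequality $k_i\ge p+l$ holds exactly when $g_i$ and $g_{i+1}$ have different intersections with $\{p+l,\dots,p+q\}$. Sets with the same intersection are consecutive in binary order. Hence the number of such $i$ is at most the number of distinct intersections.

The size of an intersection takes at most $l$ values. Using $\binom s{\lfloor s/2\rfloor}\le2^s/\sqrt s$ and $q\le l(q-l+1)$, we get

$$\#\{i:k_i\ge p+l\}\le\frac{l\,2^{q-l+1}}{\sqrt{q-l+1}}\le l^2\,2^{1-l}\frac{2^q}{\sqrt q}.$$

Since $\sum_{l\ge1}l^22^{1-l}=12$, summing over $l$ and using (2.4) gives $\sum_{i<r}(k_i-p)\le24r$. The logarithm of (B.1) is therefore at least

$$r\big[(w-2)\ln(1+\eta)-\ln(1/\eta)-3p-72-\ln(32/\delta)\big],$$

which is at least $r$ by (2.3). $\square$

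Call $\boldsymbol\theta\in[-\frac\pi4,\frac\pi4)^n$ *regular* if

$$|t_j|\le1-\mu_j\ \text{ for all }j\in[n],\qquad Z:=\prod_{j=1}^p(1+|t_j|)(1+t_j^2)\le\frac4\delta\Big(\frac6\pi\Big)^p.$$

The second condition is equivalent to $\eta Z\le\mu_p/2$.

**Lemma B.2.** *A uniform $\boldsymbol\theta\in[-\frac\pi4,\frac\pi4)^n$ is regular with probability at least $1-\delta/2$.*

*Proof.* The $|t_j|$ are independent, with density $\frac4{\pi(1+t^2)}\le2$ on $[0,1]$. So the first condition fails with probability at most $\sum_j2\mu_j<\delta/4$. Moreover,

$$\mathbb E\,(1+|t_j|)(1+t_j^2)=\frac4\pi\int_0^1(1+t)\,\mathrm dt=\frac6\pi.$$

By Markov's inequality, the second condition fails with probability at most $\delta/4$. $\square$

For the next two results, fix a regular $\boldsymbol\theta$ and any sign matrix $\Xi$. Put $T=U_{\boldsymbol\theta}\Xi$, so that $B(\boldsymbol\theta)\Xi=L_{\boldsymbol\theta}T$. The entries of $T$ have the same moduli as those of $U_{\boldsymbol\theta}$, and $\|T^{\pm1}\|\le N$.

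**Lemma B.3.** *For $b\in\mathcal C$, the vector*

$$\mathbf y_b=\sum_{b'\in\mathcal C}W_{b'b}\frac{T_{b'b'}}{T_{bb}}\boldsymbol\ell_{b'}$$

*satisfies $\mathbf y_b(b)=1$ and $|\mathbf y_b(a)|\le1-\mu_n/2$ for all $a\ne b$.*

*Proof.* Let $k=k_i$ if $b$ ends a run $i<r$, and let $k=p$ otherwise. Every $b'$ with $W_{b'b}\ne0$ agrees with $b$ outside $[k]$. For these $b'$ we can write $\boldsymbol\ell_{b'}=\mathbf u\otimes\mathbf v_{b'}$, where $\mathbf u$ does not depend on $b'$ and $\mathbf v_{b'}$ is column $b'\cap[k]$ of $L_{(\theta_1,\dots,\theta_k)}$. Thus

$$\mathbf y_b=\mathbf u\otimes(\mathbf v_b+\mathbf z),\qquad \mathbf z=\sum_{b'\ne b}W_{b'b}\frac{T_{b'b'}}{T_{bb}}\mathbf v_{b'}.$$

For each nonzero term of $\mathbf z$, the sets $b'\cap[k]$ and $b\cap[k]$ are distinct and have equal size. So $\mathbf z$ vanishes at $b\cap[k]$ by (F1). By (F2), we also have $|T_{b'b'}/T_{bb}|\le\prod_{j\le k}(1+t_j^2)$.

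If $k=p$, then $\|L_{(\theta_1,\dots,\theta_p)}\|_\infty=\prod_{j\le p}(1+|t_j|)$ gives $\|\mathbf z\|_\infty\le\eta Z\le\mu_k/2$. If $k=k_i$, then $\mathbf z$ has a single term, and $\|\mathbf z\|_\infty\le\omega_i2^k=\mu_k/2$.

By (F1) and regularity, $\mathbf v_b$ equals $1$ at $b\cap[k]$ and has modulus at most $1-\mu_k$ elsewhere. So $\mathbf v_b+\mathbf z$ equals $1$ at $b\cap[k]$ and has modulus at most $1-\mu_k/2$ elsewhere. Similarly, $\mathbf u$ equals $1$ at $b\setminus[k]$ and has modulus at most $1-\mu_n$ elsewhere. The claim follows because $\mu_k\ge\mu_n$. $\square$

We can now factor the preconditioned columns exactly.

**Proposition B.4.** *We have $B(\boldsymbol\theta)\Xi X=\Lambda S$, where $\Lambda$ is $(\mu_n/4)$-pivoted, $S$ is upper triangular, $\kappa(S)\le4N^6$, and $\|\widehat\Lambda^{-1}\|\ge e^r/N^2$.*

*Proof.* Let $\Delta=\operatorname{diag}(T_{bb})_{b\in\mathcal C}$. Let $G$ be the submatrix of $TX$ with rows $\mathcal H$ and columns $\mathcal F\cup\mathcal C$. Define the upper triangular matrix

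$$S=\begin{bmatrix}T_{\mathcal H\mathcal H}&G\\\mathbf 0&T_{\mathcal F\mathcal F}\oplus\Delta\end{bmatrix}.$$

By (F2), $T$ preserves the coordinate subspaces of the down-sets $\mathcal H$ and $\mathcal H\cup\mathcal F$. So $T_{\mathcal H\mathcal H}^{-1}$ and $T_{\mathcal F\mathcal F}^{-1}$ are submatrices of $T^{-1}$. The diagonal entries of $\Delta^{-1}$ are diagonal entries of $T^{-1}$. Hence the three diagonal blocks of $S$ and their inverses have norm at most $N$.

Since $\|X\|_{\max}\le1$, we have $\|G\|\le N^2$. It follows that $\|S\|\le2N^2$ and $\|S^{-1}\|\le2N^4$.

Next, let $R$ be the projection that sets the coordinates in $\mathcal H$ to zero. Define $F:\mathbb R^{\mathcal F}\to\mathbb R^N$ by $F\mathbf e_a=\mathbf e_{f(a)}$. Every proper subset of a member of $\mathcal C\cup\mathcal C^*$ lies in $\mathcal H$. So (F2) gives

$$RT\mathbf x_a=\sum_{a'\in\mathcal F}T_{a'a}\mathbf e_{a'}+\gamma RTF\mathbf e_a\qquad(a\in\mathcal F),$$

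$$RT\mathbf x_b=\sum_{b'\in\mathcal C}W_{b'b}T_{b'b'}\mathbf e_{b'}+\gamma T_{b^*b^*}\mathbf e_{b^*}\qquad(b\in\mathcal C).$$

Also $RT\mathbf x_a=\mathbf 0$ for $a\in\mathcal H$, and the rows $\mathcal H$ of $TX$ form the first block row of $S$. Therefore $L_{\boldsymbol\theta}TX=\Lambda S$, where the columns of $\Lambda$ are

$$\begin{aligned}
&\boldsymbol\ell_a&&(a\in\mathcal H),\\
&\boldsymbol\ell_a+\gamma L_{\boldsymbol\theta}RTF\,T_{\mathcal F\mathcal F}^{-1}\mathbf e_a&&(a\in\mathcal F),\\
&\mathbf y_b+\gamma\,(T_{b^*b^*}/T_{bb})\,\boldsymbol\ell_{b^*}&&(b\in\mathcal C).
\end{aligned}\tag{B.2}$$

Let $\widehat\Lambda$ consist of the rows $\mathcal H,\mathcal F,\mathcal C$ of $\Lambda$, ordered like the columns. We check that it is unit lower triangular.

The range of $RTF$ is supported on subsets of $[m]$ with at least $d$ elements. No member of $\mathcal H\cup\mathcal F$ contains such a set. By (F1), all the $\gamma$-terms in (B.2) and all the $\mathbf y_b$ therefore vanish on $\mathcal H\cup\mathcal F$. On the rows $\mathcal C$, the antichain property shows that $\boldsymbol\ell_{b^*}$ vanishes and that $\boldsymbol\ell_{b'}$ agrees with $\mathbf e_{b'}$ for $b'\in\mathcal C$. Consequently

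$$\widehat\Lambda=\begin{bmatrix}(L_{\boldsymbol\theta})_{\mathcal H\cup\mathcal F,\,\mathcal H\cup\mathcal F}&\mathbf 0\\ *&\Delta W\Delta^{-1}\end{bmatrix}.$$

This is unit lower triangular, because $\mathcal H$ precedes $\mathcal F$ in binary order. By Lemma B.1,

$$\|\widehat\Lambda^{-1}\|\ge\|\Delta W^{-1}\Delta^{-1}\|\ge e^r/N^2.$$

Finally, each $\gamma$-term in (B.2) has norm at most $\gamma N^3=1/N$. By (F1), regularity and Lemma B.3, every entry of $\Lambda$ other than the diagonal entries of $\widehat\Lambda$ has modulus at most $1-\mu_n/2+1/N$. For large $n$ this is at most $1-\mu_n/4$. $\square$

**Lemma B.5.** *The first factor in (2.5) has condition number at most $N^{11}$, and $\kappa(A)\le N^{11n}$.*

*Proof.* The first factor has the singular values of $Y=X_0+\mathrm iX_1$, each repeated twice. The rows of $Y$ are indexed by subsets of $[m]$. Ordering them as $\mathcal H,\mathcal Z,\mathcal C^*$ gives

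$$Y=\begin{bmatrix}\mathbf I&\mathrm iC_1&\mathbf 0\\\mathbf 0&\gamma\mathbf I&C_2\\\mathbf 0&\mathbf 0&\gamma\mathbf I\end{bmatrix},\qquad Y^{-1}=\begin{bmatrix}\mathbf I&-\mathrm i\gamma^{-1}C_1&\mathrm i\gamma^{-2}C_1C_2\\\mathbf 0&\gamma^{-1}\mathbf I&-\gamma^{-2}C_2\\\mathbf 0&\mathbf 0&\gamma^{-1}\mathbf I\end{bmatrix}.$$

Here $C_1\mathbf e_a=\mathbf e_{a\setminus\{n\}}$, and $C_2$ is $W$ padded with zero rows. So $\|C_1\|\le1$ and $\|C_2\|\le N$. It follows that $\|Y^{-1}\|\le1+3N^4+2N^9\le N^{10}$. Also $\|Y\|\le N$, since $\|Y\|_{\max}\le1$. The bound on $\kappa(A)$ now follows from $\kappa(D)=N^{11(n-1)}$. $\square$

*Proof of Theorem 2.1.* Put $c=2^{-p-5}$. By (2.4), $r/2\ge cN/\sqrt n$. Since $p=\mathcal O(\ln(2/\delta))$, we have $c\ge(\delta/2)^C$ for an absolute constant $C$.

*One-sided preconditioning.* Write $\Omega=\Pi B(\boldsymbol\theta)$ as in (1.2). By Lemma B.2, $\boldsymbol\theta$ is regular with probability at least $1-\delta/2$. This event does not involve $\Xi$.

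The first $K$ columns of $A$ are $XD$, so those of $Q$ equal $X$ times a nonsingular upper triangular matrix. Proposition B.4 and Lemma A.1 then show that all three growth factors of $\Omega\Xi Q$ are at least $e^r/N^3\ge e^{r/2}$. This proves (2.1).

*Two-sided preconditioning.* Write $\Psi=B(\varphi_n)\otimes B(\boldsymbol\varphi')$ with $\boldsymbol\varphi'=(\varphi_1,\dots,\varphi_m)$. By (2.5), $A$ commutes with $B(\varphi)\otimes\mathbf I_K$ for every $\varphi$. So

$$M:=\Omega A\Psi^T=\widetilde\Omega\,A\,\big(\mathbf I_2\otimes B(-\boldsymbol\varphi')\big),\qquad \widetilde\Omega=\Omega\,\big(B(-\varphi_n)\otimes\mathbf I_K\big).$$

The matrix $\widetilde\Omega$ is again a Haar-butterfly matrix. Write $\widetilde\Omega=\Pi B(\boldsymbol\theta)$ as in (1.2).

Each $\tan\varphi_j$ is standard Cauchy, so $\mathbb P(|\tan\varphi_j|>N)\le1/N$. Hence, with probability at least $1-\delta/2-n/N\ge1-\delta$, the vector $\boldsymbol\theta$ is regular and $|\tan\varphi_j|\le N$ for all $j\le m$. Assume this event occurs. Then

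$$DL_{-\boldsymbol\varphi'}D^{-1}=\bigotimes_{j=m}^1\begin{bmatrix}1&0\\\varepsilon\tan\varphi_j&1\end{bmatrix}=:\mathbf I+E,\qquad\|E\|\le(1+\varepsilon N)^m-1\le N^{-9}.$$

By Proposition B.4 with $\Xi=\mathbf I$, the first $K$ columns of $M$ are

$$\Pi B(\boldsymbol\theta)XD\,L_{-\boldsymbol\varphi'}U_{-\boldsymbol\varphi'}=\Pi\,\Lambda\,(\mathbf I+SES^{-1})\,\big(SDU_{-\boldsymbol\varphi'}\big).$$

The last factor is nonsingular and upper triangular. Moreover, $\|SES^{-1}\|\le4N^{-3}\le\mu_n/(16K)$ for large $n$. By Lemma A.2, these columns have the form

$$\Pi\Lambda'S'',\qquad\Lambda'\text{ is $(\mu_n/8)$-pivoted},\qquad\|\widehat{\Lambda'}^{-1}\|\ge e^r/N^3, \tag{B.3}$$

with $S''$ nonsingular and upper triangular.

Since $\kappa(M)=\kappa(A)$, Lemmas A.1 and B.5 show that all three growth factors of $M$ are at least $e^r/N^{11n+4}$. For large $n$ this exceeds $e^{r/2}$, which proves (2.2). $\square$

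*Proof of Corollary 2.2.* Let $n'=\lfloor\sqrt{n/11}\rfloor$ and $N'=2^{n'}$. Let $A'$ be the matrix (2.5) of order $N'$, and set $A=\mathbf I_{N/N'}\otimes A'$. Then $\kappa(A)\le2^{11n'^2}\le N$.

By the mixed-product property, $\Omega A\Psi^T=B\otimes M'$. Here $B$ is a Haar-butterfly matrix of order $N/N'$, and $M'$ is $A'$ preconditioned on both sides by independent Haar-butterfly matrices. With probability at least $1-\delta$, the first $N'/2$ columns of $M'$ have the form (B.3), with $N'$ and $n'$ in place of $N$ and $n$, and with $r\ge2cN'/\sqrt{n'}$.

Almost surely the first column $\mathbf v$ of $B$ has a unique entry $v_i$ of largest modulus. The first $N'/2$ columns of $B\otimes M'$ are then

$$(\mathbf I\otimes\Pi)\,\big((\mathbf v/v_i)\otimes\Lambda'\big)\,(v_iS'').$$

The middle factor is $\mu$-pivoted for some $\mu>0$, with the same triangular block as $\Lambda'$. Lemma A.1 gives $\rho(\Omega A\Psi^T)\ge e^r/N^5$. Since $n'\ge0.3\sqrt n-1$, this exceeds $\exp(2^{\sqrt n/4})$ for large $n$. $\square$
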